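# PCA++ by Regression: A Short Proof of the Asymptotic Subspace Error

Claude

*Autonomous unpublished manuscript*

## Abstract

PCA++ estimates the signal subspace shared by two views that have independent backgrounds. The main theorem of Wu, Sun and Yang gives its limiting error when the dimension is proportional to the sample size. We give a short proof. Regressing one view on the other shows that PCA++ asymptotically returns the orthogonal projection of the signal subspace onto the retained principal subspace. One Schur complement then gives the angles of this projection. The only random matrix inputs are the Marchenko–Pastur law and the standard bound on Gaussian singular values. The original condition on the truncation rank needs a correction: we determine exactly which fixed ranks are admissible and allow any sublinear growth. The same reduction handles growing spikes.

## 1 Introduction

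When two measurements share a signal but have independent backgrounds, their cross-covariance identifies the signal. In high dimensions, however, a strong background makes the sample cross-covariance very noisy. PCA++, introduced by Wu, Sun and Yang [1], counters this by whitening with the top $s$ principal components of one view. Their main result [1, Theorem 4.2] is an exact formula for the limiting subspace error. It involves only the aspect ratio and the weakest signal spike.

**The existing proof.** The argument in [1, Appendices F.2 and F.6] expands the cross-covariance into nine terms and evaluates them, case by case, along the sample eigenvectors. Some cross terms survive, because these eigenvectors depend on the noise. The off-diagonal entries need a further leave-one-out argument. The eigenvalue and eigenvector limits of the spiked covariance model are quoted.

**Regression in place of expansion.** We write the second view as a linear function of the first, plus an independent Gaussian residual. The whitening depends only on the first view, so the residual contributes a negligible $s\times s$ matrix. What remains is an explicit low-rank matrix, and all its entries are handled at once.

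This paper contributes:

1. A reduction of PCA++ to ordinary PCA of one view (Lemma A.1). Given the spiked-model limits quoted in [1], this lemma alone replaces the original proof.
2. A short derivation of the required spiked-model limits (Lemma A.2), so that no result about spiked matrices is assumed.
3. The correct condition on the truncation rank. With $k$ signal and $m$ background spikes, the theorem in [1] is stated for $s\ge k$, while its proof takes $s=k+m$. The condition $s\ge k$ is insufficient. We prove the formula for every fixed $s$ at which it is true, and for larger ranks $s=o(n)$.

### 1.1 Related work

**Contrastive PCA.** The model, the estimator and both error formulas are due to [1], which builds on the alignment and uniformity framework of Wang and Isola [2]. We know of no other proof of these formulas.

**Spiked covariance models.** The phase transition, outlier locations and eigenvector overlaps are due to Baik, Ben Arous and Péché [3], Baik and Silverstein [4], and Paul [5]. Reduction to a resolvent block of fixed size is standard [5, 6]. Reading overlaps as atoms of a spectral measure is the approach of Noiry [7]. Lemma A.2 adapts these known methods to a truncated spectrum. For growing spikes we use the $n\times n$ Gram matrix, as in [8, 9].

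**Canonical correlation analysis.** Gaussian regression of one view on another is classical. Bao, Hu, Pan and Zhou [10] use it in high-dimensional CCA. Our contribution is its application to PCA++, where it identifies the estimator as a projection.

## 2 Contrastive Factor Model

The data are $n$ independent copies of the pair
$$x=Aw+Bh+\varepsilon,\qquad x^+=Aw+Bh'+\varepsilon',$$
stored as the rows of $X,X^+\in\mathbb R^{n\times d}$. The integers $k$ and $m$ are fixed, $p=k+m$, and
$$A=[\sqrt{\lambda_1}v_1,\dots,\sqrt{\lambda_k}v_k],\qquad B=[\sqrt{\lambda_{k+1}}v_{k+1},\dots,\sqrt{\lambda_p}v_p].$$
The signal spikes are ordered as $\lambda_1\ge\dots\ge\lambda_k>0$, so our $\lambda_k$ is the $\lambda_{A,k}$ of [1]. The background spikes may be larger or smaller than these.

**Assumption 2.1** ([1, Assumptions 2.1–2.3]). *The vectors $v_1,\dots,v_p$ are orthonormal, and $w,h,h',\varepsilon,\varepsilon'$ are independent standard Gaussian vectors.*

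Each view therefore has covariance $\Sigma=I+\sum_{j\le p}\lambda_jv_jv_j^\top$, and $\mathbb E[x^+x^\top]=AA^\top$. We write $\ell_j=1+\lambda_j$. The target is $\mathcal U_A=\operatorname{span}(v_1,\dots,v_k)$.

For two subspaces of equal dimension, $\operatorname{dist}$ denotes the sine of their largest principal angle. Equivalently, it is the largest distance from a unit vector in either subspace to the other subspace.

## 3 PCA++ and Its Limiting Error

Put $\operatorname{sym}(C)=(C+C^\top)/2$, and let
$$S_n=X^\top X/n,\qquad S_n^+=\operatorname{sym}(X^\top X^+/n).$$
Let $(\hat\lambda_i,\hat v_i)$ be the eigenpairs of $S_n$ in decreasing order. For a truncation rank $s\ge k$, define
$$\hat V=[\hat v_1,\dots,\hat v_s],\qquad \Lambda=\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_s),\qquad P=\hat V\hat V^\top,\qquad R=\hat V\Lambda^{-1/2}.$$

PCA++ maximizes $\operatorname{tr}(V^\top S_n^+V)$ subject to $V^\top\hat V\Lambda\hat V^\top V=I_k$, with the columns of $V$ in the range of $P$. The proof in [1] imposes this range restriction through a pseudoinverse. Without it the objective can be unbounded.

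Let $\mathcal E\subset\mathbb R^s$ be the span of the top $k$ eigenvectors of
$$M=R^\top S_n^+R.$$
Substituting $V=RE$ shows that the maximizer spans $R\mathcal E$. Algorithm 1 of [1] maps back without rescaling, which gives $\hat V\mathcal E$. Unless stated otherwise, **our results hold for both choices** of the estimate $\widehat{\mathcal U}_A$.

**I. Fixed aspect ratio regime.** Here the spikes are fixed and $d/n\to c\in(0,\infty)$. The position of the weakest signal among all spikes is
$$s_*=\#\{j\le p:\lambda_j\ge\lambda_k\},\qquad k\le s_*\le k+m.$$

**Theorem 3.1 (Limiting subspace error).** *Suppose that Assumption 2.1 holds, $\lambda_k\ge\sqrt c$, and $k\le s=o(n)$.*

*(i) If $s\ge s_*$, then*
$$\operatorname{dist}(\widehat{\mathcal U}_A,\mathcal U_A)^2\longrightarrow1-\frac{1-c\lambda_k^{-2}}{1+c\lambda_k^{-1}}\quad\text{a.s.}$$

*(ii) If $s<s_*$ and the spikes are distinct, then $\operatorname{dist}(\widehat{\mathcal U}_A,\mathcal U_A)\to1$ a.s.*

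Part (i) is the conclusion of [1, Theorem 4.2]. That theorem assumes that all $p$ spikes are distinct and at least $\sqrt c$. Part (i) needs neither distinctness nor a lower bound on the background, and it includes the critical case $\lambda_k=\sqrt c$.

**On the truncation rank.** Under the assumptions of [1], Theorem 3.1 gives the limit for every fixed $s\ge k$. Part (ii) shows that $s\ge k$ does not imply the formula. For example, if $k=m=s=1$ and $\lambda_2>\lambda_1>\sqrt c$, truncation keeps only the background component. Some upper restriction on $s$ is also necessary, since the formula fails for the maximizer when $s=d=n$ (Example C.1).

**II. Growing-spike regime.** Here $d/n\to\infty$ and $d/(n\lambda_j)\to c_j\in[0,\infty)$ for every $j\le p$. For diverging spikes, the first condition is automatic once some $c_j$ is positive. In this regime put $s_*=\#\{j\le p:c_j\le c_k\}$.

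**Theorem 3.2 (Growing spikes).** *Suppose that Assumption 2.1 holds and $s_*\le s=o(n)$. Then $\widehat{\mathcal U}_A=\hat V\mathcal E$ satisfies*
$$\operatorname{dist}(\widehat{\mathcal U}_A,\mathcal U_A)^2\longrightarrow\frac{c_k}{1+c_k}\quad\text{a.s.}$$
*If $c_1>0$, the same holds for $\widehat{\mathcal U}_A=R\mathcal E$.*

This is the companion formula of [1, Theorem 4.4]. The condition $c_1>0$ in the last sentence cannot be dropped (Example C.2).

## 4 Discussion and Future Work

**Why the background disappears.** The regression coefficient of $x^+$ on $x$ vanishes outside the signal subspace. The background of the second view lies entirely in the residual, which is negligible after truncation and whitening. PCA++ therefore finds $P\mathcal U_A$, and its limiting error is the error already incurred by truncation.

**Limitations.** Independence of the residual uses Gaussianity, which [1] also assumes. If $s$ is proportional to $n$, the residual is no longer negligible, and we do not determine the limit in that range. Theorem 3.2 does not treat the degenerate case in which every $c_j$ vanishes and $d/n$ does not diverge.

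## References

[1] M. Wu, Q. Sun and A. Y. Yang. PCA++: How uniformity induces robustness to background noise in contrastive learning. *NeurIPS*, 2025. arXiv:2511.12278.

[2] T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

[3] J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.

[4] J. Baik and J. W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 97, 2006.

[5] D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17, 2007.

[6] F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227, 2011.

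[7] N. Noiry. Spectral measures of spiked random matrices. *J. Theoret. Probab.* 34, 2021. arXiv:1903.11731.

[8] D. Shen, H. Shen, H. Zhu and J. S. Marron. The statistics and mathematics of high dimension low sample size asymptotics. *Statist. Sinica* 26, 2016.

[9] W. Wang and J. Fan. Asymptotics of empirical eigenstructure for high dimensional spiked covariance. *Ann. Statist.* 45, 2017.

[10] Z. Bao, J. Hu, G. Pan and W. Zhou. Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. *Ann. Statist.* 47, 2019. arXiv:1704.02408.

[11] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[12] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* 1, 1967.

[13] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

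[14] A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* 9, 1988.

# Appendix

## A Proofs

Limits and the symbols $o,O$ hold almost surely, in Euclidean or operator norm. Put
$$a_j=\hat V^\top v_j\in\mathbb R^s,\qquad U=XR/\sqrt n.$$
Then $\hat Va_j=Pv_j$ and $U^\top U=I_s$. The two classical inputs are stated in Appendix B.

### A.1 Reduction to one view

**Lemma A.1.** *Let $k\le s=o(n)$, and let $\lambda_k$ be bounded away from zero. Suppose there are constants $\rho_j>0$ and numbers $\theta_j=\theta_j(n)>0$ such that, for $i,j\le k$,*
$$\text{(a) } a_i^\top a_j\to\rho_j\delta_{ij},\qquad \text{(b) } (\Lambda/\theta_j)^{\pm1/2}a_j=a_j+o(1),\qquad \text{(c) } \|\Sigma^{1/2}R\|=O(1).$$
*Then $\widehat{\mathcal U}_A=\hat V\mathcal E$ satisfies*
$$\operatorname{dist}(\widehat{\mathcal U}_A,P\mathcal U_A)\to0,\qquad \operatorname{dist}(\widehat{\mathcal U}_A,\mathcal U_A)^2\to1-\min_{j\le k}\rho_j.$$
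*The same holds for $R\mathcal E$ if $\max_{j\le k}\theta_j=O(\hat\lambda_s)$.*

**Proof.** **Step 1: Regression.** Let $t_j=\lambda_j/\ell_j$ and $T=\sum_{j\le k}t_jv_jv_j^\top$, so that $T\Sigma=AA^\top$. The residual $x^+-Tx$ is uncorrelated with $x$, hence independent of it by joint Gaussianity. Its covariance is $\Omega=\Sigma-T\Sigma T\preceq\Sigma$. Thus
$$X^+=XT+N\Omega^{1/2},$$
where $N$ is a standard Gaussian matrix independent of $X$. Since $R^\top S_n=\Lambda^{1/2}\hat V^\top$,
$$M=\operatorname{sym}\Big(\sum_{j\le k}t_j\Lambda^{1/2}a_ja_j^\top\Lambda^{-1/2}+\frac1{\sqrt n}U^\top N\Omega^{1/2}R\Big).\tag{A.1}$$

Condition on $X$, and let the columns of $Q$ be an orthonormal basis for the range of $\Omega^{1/2}R$. Then $U^\top NQ$ is an $s\times s$ standard Gaussian matrix. By Lemma B.1 and (c), the last term in (A.1) has norm at most
$$n^{-1/2}\|U^\top NQ\|\,\|\Sigma^{1/2}R\|=O\big(\sqrt{(s+\log n)/n}\big)=o(1).$$
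Applying (b) to the sum gives
$$M=\sum_{j\le k}t_ja_ja_j^\top+o(1).\tag{A.2}$$

**Step 2: The eigenspace.** By (a), the sum in (A.2) has rank $k$, and its nonzero eigenvalues are bounded below by a positive constant. By Weyl's inequality, so are the top $k$ eigenvalues of $M$. If $\kappa$ is one of them, its unit eigenvector $y=\kappa^{-1}My$ lies within $o(1)$ of $\operatorname{span}(a_1,\dots,a_k)$. This span has the same dimension as $\mathcal E$, so $\mathcal E$ contains vectors $y_j=a_j+o(1)$. They satisfy
$$\hat Vy_j=Pv_j+o(1).$$
If $\theta_j=O(\hat\lambda_s)$, then (b) also gives $\sqrt{\theta_j}\,Ry_j=Pv_j+o(1)$.

The Gram matrix $H=(v_i^\top Pv_j)_{i,j\le k}$ of the vectors $Pv_j$ tends to the invertible matrix $\operatorname{diag}(\rho_j)$. Hence $\operatorname{dist}(\widehat{\mathcal U}_A,P\mathcal U_A)\to0$. The squared cosines of the principal angles between $P\mathcal U_A$ and $\mathcal U_A$ are the eigenvalues of $H$, which gives the second limit. ∎

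### A.2 The retained part of a signal direction

In the fixed aspect ratio regime, set $b=(1+\sqrt c)^2$ and, for $j\le k$,
$$\theta_j=\ell_j\Big(1+\frac c{\lambda_j}\Big),\qquad \rho_j=\frac{1-c\lambda_j^{-2}}{1+c\lambda_j^{-1}}.$$

**Lemma A.2.** *Under the hypotheses of Theorem 3.1, $\liminf\hat\lambda_s\ge b$. Moreover:*

*(i) If $\lambda_k>\sqrt c$ and $s\ge s_*$, then $a_i^\top f(\Lambda)a_j\to\delta_{ij}\rho_jf(\theta_j)$ for all $i,j\le k$ and every continuous $f$ on $(0,\infty)$.*

*(ii) If $\lambda_k=\sqrt c$, or if the spikes are distinct and $s<s_*$, then $\|a_k\|\to0$.*

**Proof.** **Step 1: A Schur complement.** Take $v_1,\dots,v_p$ as the first coordinate vectors. Then
$$X/\sqrt n=[\,GD^{1/2},\ Z\,],\qquad D=\operatorname{diag}(\ell_1,\dots,\ell_p),\tag{A.3}$$
where $[G,Z]$ has independent $\mathcal N(0,1/n)$ entries. Put $W=ZZ^\top$. Lemma B.1 gives $\limsup\|W\|\le b$ and $\|S_n\|=O(1)$.

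By Lemma B.2, for each $\epsilon>0$ a positive fraction of the eigenvalues of $W$ exceed $b-\epsilon$. Since $XX^\top/n\succeq W$ and $s=o(n)$, we get $\liminf\hat\lambda_s\ge b$.

Fix $z$ that is nonreal or lies in $(b,\infty)$, and let $\psi,\phi$ be as in Lemma B.2. Since $I+Z(z-Z^\top Z)^{-1}Z^\top=z(z-W)^{-1}$, the Schur complement of the block $z-Z^\top Z$ in $z-S_n$ is
$$F_n(z)=z\big(I-D^{1/2}G^\top(z-W)^{-1}GD^{1/2}\big).$$
Condition on $W$ and use its eigenbasis, with eigenvalues $\omega_l$. The $(i,j)$ entry of $G^\top(z-W)^{-1}G$ becomes $n^{-1}\sum_l\zeta_{li}\zeta_{lj}/(z-\omega_l)$, with independent standard normal $\zeta_{li}$. The weights $1/(z-\omega_l)$ are eventually bounded by a constant, so the fourth central moment is $O(n^{-2})$. By Borel–Cantelli and Lemma B.2, the entry tends to $\delta_{ij}\psi(z)$. Therefore
$$F_n(z)\to z\big(I-\psi(z)D\big).\tag{A.4}$$

**Step 2: Spectral measures.** The matrix $F_n(z)^{-1}$ is the upper left block of $(z-S_n)^{-1}$. By (A.4) and the continuity theorem for Stieltjes transforms, for $j\le k$ the probability measure
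$$\mu_j^n=\sum_l(\hat v_l^\top v_j)^2\delta_{\hat\lambda_l}$$
converges weakly to a measure $\mu_j$ with
$$\int\frac{\mu_j(dt)}{z-t}=\frac1{z(1-\ell_j\psi(z))}.$$
The limit in (A.4) is diagonal. Applying the same argument to $(v_i\pm v_j)/\sqrt2$ therefore gives
$$v_i^\top f(S_n)v_j\to\delta_{ij}\int f\,d\mu_j\tag{A.5}$$
for every locally bounded $f$ that is continuous $(\mu_i+\mu_j)$-almost everywhere.

We claim that
$$\mu_j\big|_{[b,\infty)}=\rho_j\delta_{\theta_j}.\tag{A.6}$$
Since $\theta_j=\phi(1/\ell_j)$ and $\ell_j\ge1+\sqrt c$, the only zero of $1-\ell_j\psi$ on $[b,\infty)$ is $\theta_j$. By Stieltjes inversion, $\mu_j$ has no mass on $(b,\infty)\setminus\{\theta_j\}$. For $\tau\in\{b,\theta_j\}$, dominated convergence then gives
$$\mu_j(\{\tau\})=\lim_{z\downarrow\tau}\frac{z-\tau}{z(1-\ell_j\psi(z))}.$$
This is zero if $\tau=b<\theta_j$. If $\tau=\theta_j$, including the critical case $\theta_j=b$, substituting $z=\phi(\psi(z))$ shows that it equals $-\phi'(1/\ell_j)/(\ell_j\theta_j)=\rho_j$. This proves (A.6).

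**Step 3: Truncation.** Fix $\tau>b$ with $1/\psi(\tau)\notin\{\ell_1,\dots,\ell_p\}$. Eventually $\tau-Z^\top Z\succ0$, so $\tau-S_n$ and $F_n(\tau)$ have the same number of negative eigenvalues. By (A.4), eventually
$$\#\{l:\hat\lambda_l>\tau\}=\#\{j\le p:\ell_j>1/\psi(\tau)\}.\tag{A.7}$$
The function $1/\psi$ is continuous and strictly increasing, and equals $\ell_k$ at $\theta_k$.

For (i), choose $\tau\in(b,\theta_k)$ so close to $\theta_k$ that the count in (A.7) is $s_*$. Every eigenvalue above $\tau$ is then retained. The other retained eigenvalues lie in $[b-o(1),\tau]$. Their total $\mu_j^n$-mass tends to zero, because $\mu_j([b,\tau])=0$. By Cauchy–Schwarz, (A.5) and (A.6),
$$a_i^\top f(\Lambda)a_j=v_i^\top(f\mathbf 1_{(\tau,\infty)})(S_n)v_j+o(1)\to\delta_{ij}\rho_jf(\theta_j).$$

For (ii), if $\lambda_k=\sqrt c$, then $\limsup\|a_k\|^2\le\mu_k([b,\infty))=\rho_k=0$. In the other case, choose $\tau$ slightly above $\theta_k$. The count in (A.7) is $s_*-1\ge s$, so $\hat\lambda_s>\tau$ eventually. Hence $\limsup\|a_k\|^2\le\mu_k([\tau,\infty))=0$. ∎

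### A.3 Proof of Theorem 3.1

Suppose $\lambda_k>\sqrt c$ and $s\ge s_*$. Lemma A.2(i) with $f=1$ gives condition (a) of Lemma A.1. With $i=j$ and $f(t)=((t/\theta_j)^{\pm1/2}-1)^2$, it gives (b). Both (c) and $\theta_j=O(\hat\lambda_s)$ follow from $\liminf\hat\lambda_s\ge b$. Since $\rho_j$ increases with $\lambda_j$, Lemma A.1 yields the limit $1-\rho_k$.

In all remaining cases, Lemma A.2(ii) applies. The estimate lies in the range of $P$, so
$$\operatorname{dist}(\widehat{\mathcal U}_A,\mathcal U_A)^2\ge\|v_k-Pv_k\|^2=1-\|a_k\|^2\to1.$$
This proves part (ii) and the critical case of part (i). ∎

### A.4 Proof of Theorem 3.2

We check the conditions of Lemma A.1 with $\gamma=d/n$, $\theta_j=\ell_j+\gamma$ and $\rho_j=\lim\ell_j/\theta_j=1/(1+c_j)$.

In the notation of (A.3), let $K=XX^\top/n=GDG^\top+W$. Lemma B.1 gives $G^\top G\to I$ and $W=\gamma(I+o(1))$. In particular, $\hat\lambda_s\ge(1-o(1))\gamma$. Let $g_j$ and $g_j^*$ be the columns of $G$ and $G(G^\top G)^{-1}$. For every $j\le p$,
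$$g_j^*=g_j+o(1),\qquad Kg_j^*=\ell_jg_j+Wg_j^*=\theta_jg_j+o(\gamma).\tag{A.8}$$

**Conditions (b) and (c).** Put $q_j=U^\top g_j$. Multiplying (A.8) by $\Lambda^{-1}U^\top$ and using $U^\top K=\Lambda U^\top$ gives $\theta_j\Lambda^{-1}q_j=q_j+o(1)$. Since $|\sqrt t-1|\le|t-1|$, also $(\theta_j\Lambda^{-1})^{1/2}q_j=q_j+o(1)$.

Now $a_j=\sqrt{\ell_j}\,\Lambda^{-1/2}q_j$. Hence the three vectors $a_j$ and $(\Lambda/\theta_j)^{\pm1/2}a_j$ all equal $\sqrt{\rho_j}\,q_j+o(1)$. This proves (b). It also proves (c), because $\lambda_j\le\theta_j$ and
$$\|\Sigma^{1/2}R\|^2\le\hat\lambda_s^{-1}+\sum_{j\le p}\lambda_j\|\Lambda^{-1/2}a_j\|^2.$$

**Condition (a).** Remove from $K$ the $s_*$ terms $\ell_jg_jg_j^\top$ with $c_j\le c_k$. By Weyl's inequality, for some $\delta>0$ and all large $n$,
$$\hat\lambda_{s+1}\le(1+o(1))\Big(\gamma+\max_{j:\,c_j>c_k}\ell_j\Big)\le(1-\delta)\theta_k,$$
where an empty maximum is zero. For $j\le k$, it follows that $\theta_j-K\succeq\delta\theta_jI$ on the orthogonal complement of the range of $U$. But (A.8) gives $(\theta_j-K)g_j^*=o(\theta_j)$, so $(I-UU^\top)g_j^*\to0$. Thus $q_i^\top q_j\to\delta_{ij}$ for $i,j\le k$, which proves (a).

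Lemma A.1 now gives the limit $1-\rho_k=c_k/(1+c_k)$. If $c_1>0$, then $\max_{j\le k}\theta_j=O(\gamma)=O(\hat\lambda_s)$, so the lemma also applies to $R\mathcal E$. ∎

## B Preliminary Lemmas

Both results concern matrices of pure noise.

**Lemma B.1** ([11, Theorem II.13]). *Let $\Gamma$ be an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$.*

We take $t=2\sqrt{\log n}$, so the bounds hold almost surely for large $n$ by Borel–Cantelli.

**Lemma B.2** (Marchenko–Pastur law [12], [13, Chapter 3]). *Let $Z$ be $n\times d'$ with independent $\mathcal N(0,1/n)$ entries, where $d'/n\to c\in(0,\infty)$. Almost surely, the empirical spectral distribution of $ZZ^\top$ converges weakly to a law $\nu$ whose support has right endpoint $b=(1+\sqrt c)^2$. For $z\notin[0,b]$, the transform $\psi(z)=\int(z-t)^{-1}\nu(dt)$ satisfies*
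$$z=\phi(\psi(z)),\qquad \phi(u)=\frac1u+\frac c{1-u}.$$
*On $[b,\infty)$, the function $\psi$ decreases continuously and strictly from $\psi(b)=1/(1+\sqrt c)$ to $0$.*

## C Counterexamples Outside the Stated Ranges

These examples are not used in the proofs. Both have $k=m=1$ and concern the maximizer $R\mathcal E$. Write $\kappa$ for the top eigenvalue of $M$. Note that $\Omega\succeq I$, since $\Omega v_1=(1+t_1)v_1$ and $\Omega$ agrees with $\Sigma$ on $v_1^\perp$.

**Example C.1 (No truncation).** Take fixed spikes with $\lambda_1>1$, and let $s=d=n$. The formula in Theorem 3.1(i) would give $1/\lambda_1<1$.

By (A.1), conditionally on $X$ the entry $M_{nn}$ is Gaussian, with nonnegative mean and variance at least $1/(n\hat\lambda_n)$. The smallest singular value of an $n\times n$ standard Gaussian matrix is $O(n^{-1/2})$ in probability [14], so $n\hat\lambda_n=O(1/n)$ in probability. Hence $\kappa\ge M_{nn}\ge n^{1/4}$ with probability at least $1/2-o(1)$.

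On these events, a unit vector $v\in R\mathcal E$ satisfies $v^\top S_nv=v^\top S_n^+v/\kappa\to0$, since $\|S_n^+\|=O(1)$. For every $\epsilon>0$,
$$|v^\top v_1|\le\mu_1^n([0,\epsilon])^{1/2}+(v^\top S_nv/\epsilon)^{1/2}.$$
The convergence $\mu_1^n\to\mu_1$ does not involve $s$. For $c=1$, Lemma B.2 gives $\psi(z)(1-\psi(z))=1/z$, so
$$\mu_1(\{0\})=\lim_{z\uparrow0}\frac1{1-\ell_1\psi(z)}=0.$$
Letting $n\to\infty$ and then $\epsilon\downarrow0$ shows that the error is $1-o(1)$ with probability at least $1/2-o(1)$.

**Example C.2 (A very strong signal).** Take $d=n^2$, $\lambda_1=n^4$, $\lambda_2=n$ and $s=2$, so that $c_1=0$ and $c_2=1$. We have $\hat\lambda_1\ge v_1^\top S_nv_1\sim n^4$. Appendix A.4 and (A.2) give $\hat\lambda_2\asymp n$ and $\|M\|=O(1)$.

By (A.1), conditionally on $X$ the entry $M_{12}$ is Gaussian with variance at least $1/(4n\hat\lambda_2)$. Thus $|M_{12}|\ge n^{-5/4}$ with probability tending to one. The top eigenvector $(\alpha,\beta)$ of $M$ satisfies $M_{12}\alpha=(\kappa-M_{22})\beta$, so
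$$\frac{|\beta|\hat\lambda_2^{-1/2}}{|\alpha|\hat\lambda_1^{-1/2}}\ge\frac{|M_{12}|}{2\|M\|}\sqrt{\frac{\hat\lambda_1}{\hat\lambda_2}}\to\infty\quad\text{in probability}.$$
The line $R\mathcal E$ therefore aligns with $\hat v_2$. By condition (c),
$$|\hat v_2^\top v_1|\le\|\Sigma^{1/2}R\|\,(\hat\lambda_2/\lambda_1)^{1/2}\to0.$$
The error of $R\mathcal E$ tends to one in probability, although $c_1/(1+c_1)=0$.
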